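# Lifting Single-Channel Schedules: Sharper Multiflow Approximations in MC-MR Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study maximum multiflow and maximum concurrent multiflow in multi-channel multi-radio (MC-MR) wireless networks under the protocol interference model. Given an orientation of the conflict graph with inward local independence number $\mu$, the known approximation bounds are $\mu+2$ if the orientation is acyclic and $2\mu+4$ otherwise. Up to a factor $1+\varepsilon$, our deterministic combinatorial algorithms lower them to $\mu+1+\frac1{3\mu}$ and $2\mu+1+\frac1{6\mu}$. With at least two radios per node, the additive terms fall to $O(1/\mu)$. In the plane geometric variants, under the usual lower bounds on the interference radii, a slower polynomial-time algorithm achieves ratio 2.32 for any number of channels, against earlier bounds of 8 or more. When the number of channels is part of the input, we rule out a polynomial-time approximation scheme (PTAS) unless P = NP, even for uniform radii. Nevertheless, in the bidirectional mode with a uniform radius, ratio $1+\varepsilon$ is attainable for all but an $\varepsilon$ fraction of the radius values.

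## I. INTRODUCTION

An MC-MR wireless network has a node set $V$, a link set $A$, $\lambda$ orthogonal channels, and $\tau(v)$ radios at each node $v$. Its *conflict graph* $G$ joins two links when they share a node or interfere on a common channel. A set of links *covers* their endpoints. A *slot* is a tuple $J=(I_1,\dots,I_\lambda)$ of independent sets of $G$, at most $\tau(v)$ of which cover any node $v$. Once the radios are named, a slot is an independent set of replicated links in the sense of [1]. We write $J(a)$ for the number of channels on which $J$ uses link $a$.

A *link schedule* gives durations $t_i\ge0$ to slots $J_i$. Its *length* is $\sum_i t_i$, and it *serves* a demand $x\in\mathbb R_+^A$ if $x\le\sum_i t_iJ_i$. Surplus service can always be trimmed. A *single-channel schedule* is defined likewise, with independent sets in place of slots.

There are $k$ unicast requests. The problem **Maximum Multiflow (MMF)** is to route as much total flow as possible and to serve the resulting link flow by a schedule of length one. In **Maximum Concurrent Multiflow (MCMF)**, request $j$ has a demand $d_j>0$, and the goal is to route the largest common multiple of these demands under the same condition.

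In the *plane geometric variants*, nodes are points and interference is described by closed disks.

- **Unidirectional mode:** The *range* of a link is a disk around its sender. Its radius is at least $c$ times the link length, for a fixed $c>1$. Two links interfere when the range of one contains the receiver of the other.
- **Bidirectional mode:** The range is the union of two disks, one around each endpoint. Both radii are at least the link length. Two links interfere when the range of one contains an endpoint of the other.

These variants admit a PTAS for one channel [2] and for a constant number of channels [3]. For unrestricted $\lambda$, the algorithms in [3], [4] rely on linear programming. Wan, Wang, Wang, Wan and Ji [1] obtained the bounds in Table I using only shortest paths and greedy scheduling, and we know of no smaller bounds at this level of generality. A later framework [5] reduces multiflow to maximum-weight independent set, which here means finding a heavy slot. The recent $(1/4+o(1))d$-approximation for independent sets in $K_{1,d+1}$-free graphs [7] needs a bound on whole neighborhoods, which an orientation does not provide.

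| Setting | Bound in [1] | This paper | This paper, all $\tau(v)\ge2$ |
|---|---|---|---|
| Acyclic orientation | $\mu+2$ | $\mu+1+\frac1{3\mu}$ | $\mu+\frac2\mu$ |
| Arbitrary orientation | $2\mu+4$ | $2\mu+1+\frac1{6\mu}$ | $2\mu+\frac1\mu$ |
| Bidirectional, uniform radii | 8 | 2.32 | 1.77 |
| Bidirectional, symmetric radii | 10 | 2.32 | 1.77 |
| Bidirectional, general | 18 | 2.32 | 1.77 |
| Unidirectional | at least 16 | 2.32 | 1.77 |

TABLE I. Bounds for unrestricted $\lambda$, omitting factors $1+\varepsilon$.

We first schedule the flow on one channel and then *lift* that schedule to all channels. For the first two rows of Table I, the running time is quadratic in $1/\varepsilon$, as in [1]. The other rows use dynamic programming of high polynomial degree and are of theoretical interest. We also prove that the restriction on $\lambda$ in the PTAS of [3] cannot be removed unless P = NP.

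Several ingredients are borrowed. Separate radio and interference constraints appear in [6]. Our weight updates follow [1], [12], [13], and sampling one configuration per channel follows [8]. For single radios, the fraction of links that survive our lifting is the contention resolution constant of Guruganesh and Lee [9] and Bruggmann and Zenklusen [10]. Those results, and the sharper ones in [11], sample edges independently. Here the links on one channel may be arbitrarily correlated, and nodes have arbitrary capacities.

Section II collects the tools, and Section III proves the lifting theorem. Sections IV and V treat **MMF** and **MCMF**. Section VI covers the geometric variants, Section VII proves the hardness result, and Section VIII concludes.

We use the following notation. Let $n=|V|$, $m=|A|$, $\tau=\min_v\tau(v)$ and $\bar\tau=\max_v\tau(v)$. We assume that no node is isolated and that every request has a path. The links at $v$ form the set $A_v$. For $a=(u,v)$, let $\kappa(a)=\min\{\lambda,\tau(u),\tau(v)\}$, the largest possible value of $J(a)$. The closed neighborhood of $a$ in $G$ is $N[a]$, and its closed in- and out-neighborhoods in an orientation $D$ are $N_D^{in}[a]$ and $N_D^{out}[a]$. The *inward local independence number* (ILIN) $\mu$ of $D$ is the largest size of an independent set inside some $N_D^{in}[a]$. We write $f(B)=\sum_{b\in B}f(b)$. In statements about polynomial time, $\lambda$ and the $\tau(v)$ are written in unary.

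## II. PRELIMINARIES

The first tool is greedy single-channel scheduling [2].

**Lemma 2.1:** Let $z\in\mathbb R_+^A$ and $\Delta=\max_a z(N_D^{in}[a])$. In $O(m^3)$ time one can compute a single-channel schedule of $z$ with at most $m$ sets and length at most $2\Delta$. If $D$ is acyclic, the length is at most $\Delta$.

*Proof:* Discard the links of zero demand. If $D$ is acyclic, order the rest topologically. Otherwise, note that every nonempty $B$ satisfies
$$\sum_{a\in B}z(a)z(N[a]\cap B)\le2\sum_{a\in B}z(a)z(N_D^{in}[a])\le2\Delta z(B).$$
Hence some $a\in B$ has $z(N[a]\cap B)\le2\Delta$. Put it last and recurse.

Now repeatedly run the first-fit maximal independent set of unfinished links until some link finishes. While $a$ is unfinished, the running set contains $a$ or an earlier neighbor of $a$. This gives the bounds on the length. ■

The second tool is the standard multiplicative-weights inequality [13]. Throughout, for $\varepsilon\in(0,1]$ we put
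$$\xi=\varepsilon/10,\qquad M=m+n,\qquad \omega=\lceil\xi^{-1}\ln(2M)\rceil.$$
Both $\frac{1+2\xi}{1-\xi}$ and $\frac{1+\xi}{1-2\xi}$ are at most $1+4\xi$, and $(1+4\xi)^2\le1+\varepsilon$.

**Lemma 2.2:** Let $y$ be a vector of at most $M$ weights, all initially one. In round $i$, let $f_i,g_i$ have entries in $[0,1]$ and satisfy $y\cdot f_i\le y\cdot g_i$, and multiply each $y(e)$ by $1+\xi f_i(e)-\xi g_i(e)$. After any number of rounds, every index $e$ satisfies
$$(1-\xi)\sum_if_i(e)\le(1+\xi)\sum_ig_i(e)+\omega .$$

*Proof:* The total weight never increases, so $y(e)\le M$. Take logarithms, and use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$ together with $(f-g)^2\le f+g$. ■

The factor 2 in $\omega$ allows each weight to be rounded down, with relative errors summing to at most $1/2$. Thus all numbers can be kept of polynomial length, and we count arithmetic operations.

Finally, we define our approximation bounds. Let $X_t$ be the average of the first $t$ terms of a sequence of independent exponential variables of mean one. Let $X'_t$ come from an independent copy of the sequence. Then
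$$\phi_t(s):=\Pr[X_t>s]=\Pr[\mathrm{Poisson}(ts)<t].$$
For $\alpha\ge1$, define $R_t(\alpha)$ and $R(\alpha)$ by
$$\frac1{R_t(\alpha)}=\mathbb E\min\{1/\alpha,X_t,X'_t\}=\int_0^{1/\alpha}\phi_t(s)^2\,ds,$$
$$R(\alpha)=\min\Big\{R_\tau(\alpha),\ \frac{\alpha^2}{\alpha-1+1/\lambda}\Big\}.$$

**Lemma 2.3:**

1. If $i,j\ge t$, then $\mathbb E\min\{1/\alpha,X_i,X'_j\}\ge1/R_t(\alpha)$. In particular, $R_t(\alpha)$ is non-increasing in $t$.
2. $R_1(\alpha)=2/(1-e^{-2/\alpha})\le\alpha+1+\frac1{3\alpha}$, and $R_1(1)<2.32$.
3. $R_2(1)<1.77$, and $R_2(\alpha)\le\alpha+2/\alpha$ for $\alpha\ge2$.
4. $R_t(\alpha)\le\alpha R_t(1)$ and $1/R_t(1)\ge1-t^{-1/2}$.

*Proof:* By symmetry, $\mathbb E[X_t\mid X_i]=X_i$ for $i\ge t$. The minimum is concave, so Jensen's inequality gives (1).

Since $\phi_1(s)=e^{-s}$, we have $R_1(\alpha)=1+\coth(1/\alpha)$. Then (2) follows from $\coth s\le1/s+s/3$.

Since $\phi_2(s)=e^{-2s}(1+2s)$, integration gives
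$$1/R_2(1/s)=\tfrac58-e^{-4s}\big(s^2+\tfrac32s+\tfrac58\big),$$
which yields the bound at $\alpha=1$. Also $\phi_2'(s)\ge-4s$, so $\phi_2(s)^2\ge2\phi_2(s)-1\ge1-4s^2$. For $\alpha\ge2$ this implies $R_2(\alpha)\le\alpha+4\alpha/(3\alpha^2-4)\le\alpha+2/\alpha$.

The first part of (4) is immediate. For the second,
$$1/R_t(1)\ge1-2\mathbb E(1-X_t)^+=1-\mathbb E|X_t-1|\ge1-t^{-1/2}.\qquad■$$

## III. LIFTING A SINGLE-CHANNEL SCHEDULE

Let $\alpha\ge1$. Call a demand $x$ *$\alpha$-admissible* if $x(A_v)\le\tau(v)$ for every node $v$ and $x/\lambda$ has a single-channel schedule of length at most $\alpha$. This section proves the following theorem.

**Theorem 3.1:** Suppose that $x$ is $\alpha$-admissible and that such a single-channel schedule, with $q$ sets, is given. Then a link schedule of $x$ of length at most $(1+4\xi)R(\alpha)$ can be computed deterministically in time
$$O\big(\lambda(\varepsilon^{-2}(q+m)m^2\log m+m\bar\tau^2)\big).$$

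We first build a random slot. Trim the given schedule so that it serves exactly $x/\lambda$, which adds at most $m$ sets. Pad it with the empty set to length $\alpha$, and let $I$ be the set running at a uniformly random time. The links of an independent set are node-disjoint, so
$$\Pr[a\in I]=\frac{x(a)}{\alpha\lambda},\qquad \Pr[I\text{ covers }v]\le\frac{\tau(v)}{\alpha\lambda}.\tag{1}$$
Draw independent copies $I_1,\dots,I_\lambda$ of $I$. Keep $a=(u,v)\in I_l$ on channel $l$ if fewer than $\tau(u)$ of the sets $I_1,\dots,I_{l-1}$ cover $u$ and fewer than $\tau(v)$ of them cover $v$. Discarded links also count in this test. The kept links form a slot $J$.

**Lemma 3.2:** $\mathbb EJ(a)\ge x(a)/R(\alpha)$ for every link $a$.

*Proof:* Let $a=(u,v)$, and let $\pi(j)$ be the probability that $u$ and $v$ both pass the test after $j$ draws. Put $S(l)=\sum_{j=0}^{l-1}\pi(j)$. By independence,
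$$\mathbb EJ(a)=\frac{x(a)}{\alpha\lambda}S(\lambda).$$
Markov's inequality and (1) give $\pi(j)\ge1-2j/(\alpha\lambda)$. Hence $\mathbb EJ(a)\ge x(a)(\alpha-1+1/\lambda)/\alpha^2$. It remains to prove the bound with $R_\tau(\alpha)$.

Let $(N_t)$ be a Poisson process of rate one. Since $\pi$ is non-increasing, the piecewise linear extension of $S$ is concave. Therefore
$$S(\lambda)\ge\mathbb ES(N_\lambda)=\sum_{j\ge0}\pi(j)\Pr[N_\lambda>j]=\int_0^\lambda\mathbb E\pi(N_t)\,dt.$$

Among $N_t$ draws, let $Z_u$, $Z_v$ and $Z$ count those covering $u$ but not $v$, $v$ but not $u$, and both. These are independent Poisson variables. Given $Z$, the events $Z_u+Z<\tau(u)$ and $Z_v+Z<\tau(v)$ are independent, and both conditional probabilities are non-increasing in $Z$. Chebyshev's association inequality and (1) give
$$\mathbb E\pi(N_t)\ge\Pr[Z_u+Z<\tau(u)]\Pr[Z_v+Z<\tau(v)]\ge\phi_{\tau(u)}(s)\phi_{\tau(v)}(s),$$
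where $s=t/(\alpha\lambda)$. Consequently
$$\mathbb EJ(a)\ge x(a)\int_0^{1/\alpha}\phi_{\tau(u)}(s)\phi_{\tau(v)}(s)\,ds=x(a)\,\mathbb E\min\{1/\alpha,X_{\tau(u)},X'_{\tau(v)}\}.$$
Lemma 2.3(1) finishes the proof. ■

**Lemma 3.3:** After $O((q+m)m+\lambda m\bar\tau^2)$ preprocessing, one can find, for any $w\in\mathbb R_+^A$, a slot $J$ with $w\cdot J\ge w\cdot x/R(\alpha)$ in time $O(\lambda(q+m)m)$.

*Proof:* The *credit* of $v$ is $\tau(v)$ minus the number of draws so far that cover $v$, truncated at zero. For $a=(u,v)$, let $\Phi_a(l,i,j)$ be the expected number of copies of $a$ kept in $l$ further draws when the credits of $u,v$ are $i,j$. It is zero if $lij=0$. Otherwise
$$\Phi_a(l,i,j)=\Pr[a\in I]+\mathbb E\,\Phi_a\big(l-1,\ i-\mathbf 1[I\text{ covers }u],\ j-\mathbf 1[I\text{ covers }v]\big).$$
The expectation has four terms, so the table takes the stated time.

Given the first $l$ draws, the conditional expectation of $w\cdot J$ is the weight already kept plus $\sum_aw(a)\Phi_a(\lambda-l,\cdot,\cdot)$ at the current credits. This takes $O(m)$ time to evaluate. Fix the draws one at a time so as to maximize it, and apply Lemma 3.2. ■

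*Proof of Theorem 3.1:* Write $R=R(\alpha)$. We run $T=\lceil m\omega/\xi\rceil$ rounds of Lemma 2.2 with weights on $A$. In round $i$, obtain $J_i$ from Lemma 3.3 with $w(a)=y(a)/\kappa(a)$, and set
$$f_i(a)=\frac{x(a)}{R\kappa(a)},\qquad g_i(a)=\frac{J_i(a)}{\kappa(a)}.$$
Both lie in $[0,1]$, the first by Lemma 3.2, and $y\cdot f_i\le y\cdot g_i$. Thus
$$x(a)\le\frac{R}{(1-\xi)T}\Big((1+\xi)\sum_iJ_i(a)+\omega\kappa(a)\Big).$$
For each $a$, some slot consists of $\kappa(a)$ copies of $a$. Hence the right side describes a link schedule. Its length is
$$R\,\frac{(1+\xi)T+m\omega}{(1-\xi)T}\le R\,\frac{1+2\xi}{1-\xi}\le(1+4\xi)R.\qquad■$$

For general conflict graphs, the constant $R_1(1)<2.32$ in Theorem 3.1 cannot be replaced by anything below 2. To see this, take single radios, $\lambda=2$ and an odd $d\ge3$. The nodes are the $\frac{d+1}2$-subsets of $\{1,\dots,d\}$. Two nodes with intersection $\{i\}$ are joined by a link of color $i$, and two links conflict exactly when their colors differ. The uniform demand $2/(d+1)$ is 1-admissible. Each link shares a node with exactly one link of each other color, so a slot holds at most $m/d$ links. Every schedule therefore has length at least $2d/(d+1)$.

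## IV. MAXIMUM MULTIFLOW

Let $D$ be an orientation of $G$ with ILIN $\mu$. Put $\alpha=\mu$ if $D$ is acyclic and $\alpha=2\mu$ otherwise. We treat the elements of $E=A\cup V$ as resources, with *loads*
$$L_a(x)=\frac{x(N_D^{in}[a])}{\mu\lambda},\qquad L_v(x)=\frac{x(A_v)}{\tau(v)}.$$
Every slot has all loads at most one, and so does every demand served in unit time. Conversely, if all loads of $x$ are at most one, then $x$ is $\alpha$-admissible by Lemma 2.1.

Given positive weights $y$ on $E$, the *cost* of a link $b=(u,v)$ is
$$\hat y(b)=\frac{y(N_D^{out}[b])}{\mu\lambda}+\frac{y(u)}{\tau(u)}+\frac{y(v)}{\tau(v)}.$$
Then $\hat y\cdot x=\sum_{e\in E}y(e)L_e(x)$ for every $x$. Table II describes the algorithm $\mathbf{LMF}(\varepsilon)$.

| Algorithm $\mathbf{LMF}(\varepsilon)$ |
|---|
| **Flow Phase.** Start with the empty flow, $x=0$ and $y=1$. While $\max_eL_e(x)<\omega/\xi$, repeat Steps 1–4. |
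| 1. Let $\chi$ be the incidence vector of a cheapest path under $\hat y$, over all requests. |
| 2. Put $\delta=1/\max_eL_e(\chi)$ and $\gamma=\delta(\hat y\cdot\chi)/y(E)$. |
| 3. Route $\delta$ units on this path, and add $\delta\chi$ to $x$. |
| 4. Multiply each $y(e)$ by $1+\xi\delta L_e(\chi)-\xi\gamma$. |
| **Link-Scheduling Phase.** Divide the flow and $x$ by $\Lambda=\max_eL_e(x)$. Schedule $x/\lambda$ by Lemma 2.1, and lift the result by Theorem 3.1. |
| **Scaling Phase.** Divide the flow and the schedule by the schedule length, and output both. |

TABLE II. The algorithm $\mathbf{LMF}(\varepsilon)$.

**Theorem 4.1:** $\mathbf{LMF}(\varepsilon)$ has approximation ratio at most
$$(1+\varepsilon)R(\alpha)\le(1+\varepsilon)\Big(\alpha+1+\frac1{3\alpha}\Big).$$
If $\tau\ge2$, the ratio is at most $(1+\varepsilon)(\alpha+2/\alpha)$. The Flow Phase has $O(\varepsilon^{-2}m\log m)$ iterations, and the Link-Scheduling Phase takes $O(\lambda(\varepsilon^{-2}m^3\log m+m\bar\tau^2))$ time.

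*Proof:* Each iteration raises some load by one, so there are at most $\lceil M\omega/\xi\rceil$ iterations. The scheduling time follows from Lemma 2.1 and Theorem 3.1.

Let $x^*$ be the link flow of any flow of value $F$. It is a combination of path vectors whose coefficients sum to $F$, so
$$F\,(\hat y\cdot\chi)\le\hat y\cdot x^*.\tag{2}$$
For an optimal solution, of value $opt$, all loads are at most one and $\hat y\cdot x^*\le y(E)$. Hence $\gamma\le\delta/opt$ in every iteration.

Apply Lemma 2.2 with $f(e)=\delta L_e(\chi)$ and $g(e)=\gamma$. Its hypotheses hold because $f\le1$ and $\gamma$ is the $y$-weighted average of $f$. Let $F_0$ be the flow value at the end of the Flow Phase. By the stopping rule, $\omega\le\xi\Lambda$, so
$$(1-\xi)\Lambda\le(1+\xi)\frac{F_0}{opt}+\xi\Lambda.$$
Thus $F_0/\Lambda\ge opt/(1+4\xi)$.

After the division by $\Lambda$, the link flow is $\alpha$-admissible. Its lifted schedule has length at most $(1+4\xi)R(\alpha)$, so the output has value at least $opt/((1+\varepsilon)R(\alpha))$. Lemma 2.3 gives the explicit bounds, since $\alpha$ is a positive integer. ■

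Each iteration needs $O(m^2)$ operations to update the costs and, as in [1], at most $\min\{n,k\}$ runs of Dijkstra's algorithm. For $\lambda=1$ we have $R(\alpha)=\alpha$, which recovers the single-channel bounds of [1].

## V. MAXIMUM CONCURRENT MULTIFLOW

Keep $D$, $\alpha$ and the costs of Section IV. The algorithm $\mathbf{LCMF}(\varepsilon)$ differs from Table II in two steps. Step 1 finds a cheapest path $P_j$ for each request $j$ and sets $\chi=\sum_jd_j\mathbf 1_{P_j}$. Step 3 routes $\delta d_j$ units on each $P_j$, which adds $\delta\chi$ to $x$ and $\delta$ to the concurrency.

**Theorem 5.1:** All the bounds of Theorem 4.1 hold for $\mathbf{LCMF}(\varepsilon)$ on **MCMF**.

*Proof:* A flow of concurrency $F$ sends $Fd_j$ units for request $j$, along paths of cost at least $\hat y(P_j)$. Its link flow $x^*$ therefore satisfies (2). The proof of Theorem 4.1 used only (2) and the fact that each iteration adds $\delta$ to the objective, so it applies unchanged. ■

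From now on, the *value* of a flow is its objective value in the problem at hand. The vector $\chi$ of Step 1 is called the *cheapest unit routing*. It satisfies (2) for any positive link costs.

## VI. APPLICATIONS

The bidirectional mode has the following orientations [1, Section VI]:

- an acyclic one with ILIN at most 6 for uniform radii;
- an acyclic one with ILIN at most 8 for symmetric radii, meaning that the two radii of each link are equal;
- one with ILIN at most 8 in general.

Evaluating $R_1$ and $R_2$ at $6$, $8$ and $16$ gives the following.

**Corollary 6.1:** In these three settings, $\mathbf{LMF}(\varepsilon)$ and $\mathbf{LCMF}(\varepsilon)$ have ratios at most $1+\varepsilon$ times 7.06, 9.05 and 17.03, respectively. If $\tau\ge2$, the constants are 6.20, 8.15 and 16.08.

More running time gives much better ratios.

**Theorem 6.2:** In either plane geometric variant, for every fixed $\varepsilon>0$, **MMF** and **MCMF** have polynomial-time $(1+\varepsilon)R_\tau(1)$-approximations for arbitrary $\lambda$. Here $R_\tau(1)<2.32$ always, $R_\tau(1)<1.77$ for $\tau\ge2$, and $R_\tau(1)=1+O(\tau^{-1/2})$.

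**Theorem 6.3:** Consider either problem in the bidirectional mode, with link lengths at most one and a uniform interference radius $r\ge1$. Let $opt(r)$ be the optimum as a function of $r$, with all other data unchanged. Fix $\varepsilon,\sigma\in(0,1]$.

1. In polynomial time one can find a solution that is feasible for radius $r$ and has value at least $opt((1+\sigma)r)/(1+\varepsilon)$.
2. There is a polynomial-time algorithm that, for every instance and every $r_0\ge1$, is $(1+\varepsilon)$-approximate for all $r\in[r_0,2r_0]$ outside finitely many intervals of total length at most $\varepsilon r_0$.

We need two lemmas. The first adapts the reduction of multiflow to independent sets (cf. [5], [12]) so that the radio constraints are not relaxed by the factor $\alpha$.

**Lemma 6.4:** Let $\mathcal K\subseteq\prod_a[0,b(a)]$, where each $b(a)>0$, and suppose that $\mathcal K$ contains every vector $b(a)\mathbf 1_{\{a\}}$. Let $x^*$ be the link flow of an unknown flow of value $F>0$, with $x^*(A_v)\le\tau(v)$ for all $v$. Suppose that a polynomial-time routine returns, for every $w>0$, some $K\in\mathcal K$ with $w\cdot K\ge w\cdot x^*/\alpha$. Then in polynomial time one can compute a flow of value at least $F/(1+4\xi)$, vectors $K_i\in\mathcal K$ and numbers $t_i\ge0$ such that its link flow $x$ satisfies
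$$x(A_v)\le\tau(v)\ \text{ for all }v,\qquad x\le\sum_it_iK_i,\qquad\sum_it_i\le\alpha.$$

*Proof:* We use Lemma 2.2 on $E=A\cup V$. In each round, call the routine with $w(a)=y(a)/b(a)$. Give $a=(u,v)$ the cost
$$\hat y(a)=w(a)/\alpha+y(u)/\tau(u)+y(v)/\tau(v),$$
and put $B=w\cdot K+y(V)$. Then $\hat y\cdot x^*\le B$. Add $\delta$ times the cheapest unit routing $\chi$ to the flow, and set
$$\theta=\frac{\delta(\hat y\cdot\chi)}B,\quad f(a)=\frac{\delta\chi(a)}{\alpha b(a)},\quad f(v)=\frac{\delta\chi(A_v)}{\tau(v)},\quad g(a)=\frac{\theta K(a)}{b(a)},\quad g(v)=\theta.$$
Here $\delta$ is chosen so that the largest of $\theta$ and the entries of $f$ equals one. We have $y\cdot f=\theta B=y\cdot g$, and (2) gives $\delta\ge F\theta$.

Stop when $\Theta=\sum_i\theta_i$ reaches $m\omega/\xi$. By Lemma 2.2, each sum $\sum_if_i(e)$ stays $O(m\omega/\xi)$. Every round adds one to $\Theta$ or to one of these sums, so there are $O(m^2\omega/\xi)$ rounds.

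At the end, the value is at least $F\Theta$ and $m\omega\le\xi\Theta$. Lemma 2.2 gives $x(A_v)\le(1+4\xi)\Theta\tau(v)$ and
$$x\le\frac\alpha{1-\xi}\Big((1+\xi)\sum_i\theta_iK_i+\omega\sum_ab(a)\mathbf 1_{\{a\}}\Big).$$
The coefficients sum to at most $(1+4\xi)\alpha\Theta$. Divide everything by $(1+4\xi)\Theta$. ■

The second lemma is essentially the single-channel scheme of [2], based on the shifting method of [14], [15]. We include a proof because our radii may depend on the link.

**Lemma 6.5:** In either plane geometric variant, maximum-weight independent set in $G$ has a PTAS.

*Proof:* Fix a large odd integer $h$. Let $s(a)$ be the largest radius of link $a$. The range of $a$ contains its endpoints and has diameter at most $3s(a)$, and conflicting links have intersecting ranges. Any disk of $a$ with radius below $s(a)/2$ lies inside the other disk of $a$, so we ignore it.

*Packing bound.* We claim that an independent set contains only $O_{h,c}(1)$ links with $s(a)\ge L/(2h)$ whose ranges meet a given square of side $L$. In the bidirectional mode, put $c=2$ for this argument.

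Take the center of the square as the origin. For each such link, choose one of its disks meeting the square, with center $u$ and radius $r$. Since $|u|\le r+L$ and $L/r\le4h$, the point $(u/r,L/r)$ lies in a bounded region of $\mathbb R^3$. Suppose two of these points, with $r\ge r'$, are within distance $\theta=(1-1/c)/2$. Then
$$|u-u'|\le(r-r')\frac{|u|}r+\theta r'\le r-r'+r'\Big(\frac L{r'}-\frac Lr\Big)+\theta r'\le r-\frac{r'}c.$$
So the first disk contains $u'$, and in the unidirectional mode it also contains the receiver of the second link. This is a conflict. The points are therefore $\theta$-separated, which proves the claim.

*Shifting.* The *level* of $a$ is the least integer $j$ with $2^j\ge hs(a)$. Let $j^*$ be the largest level. For $0\le i<h$, consider the nested grids of half-open cells of side $2^j$, $j\le j^*$, shifted by $i2^{j^*}/h$ in both coordinates. Keep a link if its range lies in one cell of its own level, called its *home*.

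Since $h$ is odd, the $h$ shifts are evenly spaced modulo $2^j$. Each link is therefore discarded for at most eight shifts. Some shift retains a $1-8/h$ fraction of the optimum.

*Dynamic programming.* Fix a shift, and consider the polynomially many cells that contain a home. A state consists of such a cell $Q$, of side $2^j$, and an independent set $S$ of kept links of level above $j$ whose ranges meet $Q$. Its value is the largest weight of a set of links with homes inside $Q$ whose union with $S$ is independent.

To compute this value, enumerate the set $S'$ of chosen links with home $Q$. Pass to each child cell the links of $S\cup S'$ whose ranges meet it. Links with homes in different children do not conflict, so the values of the children add. By the packing bound, $|S\cup S'|=O_{h,c}(1)$. Hence the optimum for each shift is found in polynomial time. ■

*Proof of Theorem 6.2:* Let $\mathcal K=\{\lambda\mathbf 1_I: I\text{ independent}\}$ and $b(a)=\lambda$. An optimal link flow $x^*$ is dominated by a convex combination of members of $\mathcal K$. So any $\alpha$-approximation for maximum-weight independent set serves as the routine of Lemma 6.4, and the resulting link flow is $\alpha$-admissible. Lifting and scaling give ratio $(1+\varepsilon)R(\alpha)$. Lemma 6.5 lets us take $\alpha=1+\varepsilon$. Now apply Lemma 2.3 and rescale $\varepsilon$. ■

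*Proof of Theorem 6.3:* We use a result of Chekuri, Vondrák and Zenklusen [16]: maximum-weight matching in a graph, subject to a fixed number of nonnegative linear budget constraints, has a deterministic PTAS.

(1) Given $w>0$, we find a slot for radius $r$ that is nearly as heavy as the best slot $J^*$ for radius $(1+\sigma)r$. Opposite links are interchangeable in a slot, so we keep only the heavier of each such pair.

Use a grid of squares of side $hr$, shifted by $(ir,ir)$ for $0\le i<h$. Discard the links whose radius-$r$ ranges do not lie in one square. Some shift retains a $1-8/h$ fraction of $w\cdot J^*$. Links in different squares neither conflict nor share nodes, so we treat one square at a time.

Divide the square into $\lceil3h/\sigma\rceil^2$ equal cells, each of diameter at most $\sigma r/2$. The *type* of a link is the pair of cells containing its endpoints. The number $T$ of types is constant. Call a set of types *safe* if links of two different types in it never conflict at radius $r$. On each channel of $J^*$, the links in the square have distinct types. These types form a safe set, because replacing two links by others of the same types changes their endpoint distances by at most $\sigma r$.

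Enumerate the at most $(\lambda+1)^{2^T}$ ways, up to permutation, of giving each channel a safe set. For each way, let $n_t$ be the number of channels holding type $t$. Form the graph whose vertices are the radios, with an edge of weight $w(a)$ for each link $a$ and each pair of radios at its two ends. Use [16] to find a nearly heaviest matching with at most $n_t$ edges of each type $t$.

Such a matching becomes a slot for radius $r$ when its edges of type $t$ are assigned to distinct channels holding $t$. For one of the enumerated ways, the part of $J^*$ in the square is such a matching. For a large constant $h$, we thus obtain a slot of weight at least $w\cdot J^*/(1+4\xi)$.

Apply Lemma 6.4 with $\mathcal K$ the slots for radius $r$, $b=\kappa$, $\alpha=1+4\xi$, and $x^*$ optimal for radius $(1+\sigma)r$. Dividing the result by $\alpha$ proves (1).

(2) In an independent set for radius $r_0$, the first endpoints of the links are more than $r_0$ apart. If two of these links conflict at radius $4r_0$, their first endpoints are within $6r_0$. By an area argument, each link then has at most 168 conflicts. So every slot for radius $r_0$ splits into 169 slots for radius $4r_0$, and $opt(4r_0)\ge opt(r_0)/169$.

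The function $\psi=\ln opt$ is a non-increasing step function. Therefore
$$\int_{r_0}^{2r_0}\big(\psi(r)-\psi((1+\sigma)r)\big)dr\le\int_{r_0}^{2r_0}\big(\psi(r)-\psi(r+2\sigma r_0)\big)dr\le2\sigma r_0\ln169 .$$
The radii with $opt(r)>(1+\varepsilon/3)\,opt((1+\sigma)r)$ thus form finitely many intervals of total length at most $11\sigma r_0/\ln(1+\varepsilon/3)$. Choose $\sigma$ to make this at most $\varepsilon r_0$, and apply (1) with $\varepsilon/3$. ■

## VII. APPROXIMATION HARDNESS

The exceptional radii in Theorem 6.3 cannot be avoided unless P = NP.

**Theorem 7.1:** Fix $\tau\ge1$, $c\ge1$ and either communication mode. When $\lambda$ is part of the input, **MMF** and **MCMF** in the plane geometric variant are NP-hard to approximate within some constant greater than one. This holds even if:

- $A$ consists of all pairs within a uniform communication radius;
- the interference radius is uniform and at least $c$ times the communication radius;
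- every node has $\tau$ or $\tau+1$ radios.

The last condition may be replaced by the condition that every node has exactly one radio.

*Proof:* By [17], there is a constant $\zeta>0$ for which it is NP-hard to distinguish two cases for a 5-regular graph $H$. In the *yes* case, $H$ is 3-colorable. In the *no* case, every 3-coloring leaves at least a $\zeta$ fraction of the edges monochromatic.

Let $H$ have $N$ vertices, and let $H'$ be its Cartesian product with a triangle. Then $H'$ is 7-regular and has $3N$ vertices. In the yes case, the cyclic shifts of a coloring partition $H'$ into three independent sets of size $N$. An independent set of size $s$ in $H'$ properly colors $s$ vertices of $H$, and the other vertices touch at most $5(N-s)$ edges. So in the no case, the independence number $s^*$ of $H'$ is at most $(1-\zeta/2)N$.

*Quadruples.* The nodes fall into four classes $U,U',W,W'$, and a *quadruple* has one node from each class. We use a chain gadget familiar from reductions to 3-dimensional matching. Each vertex $p$ of $H'$ gets a chain of quadruples $Q_{p,1},\dots,Q_{p,13}$.

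- $Q_{p,i}$ and $Q_{p,i+1}$ share their $U$-node for odd $i$, and their $U'$-node for even $i$.
- The seven odd quadruples correspond to the seven edges at $p$. The two quadruples corresponding to one edge share their $W$-node.

No other nodes are shared. Each of these $n_0\le156N$ nodes $v$ gets $\tau+1$ radios. It also gets a *padding* quadruple $Q_v$, consisting of $v$ and three new nodes with $\tau$ radios each. For the single-radio statement, omit the padding and read $\tau=0$ throughout. Put $\lambda=\tau n_0+19N$.

A *packing* is a multiset of quadruples that uses no node more often than its number of radios. We claim that every packing has size at most $\tau n_0+18N+s^*$. If $Q_v$ is used fewer than $\tau$ times, add a copy of it, and delete a chain quadruple through $v$ if $v$ becomes overloaded. This does not reduce the size. Once all padding is used $\tau$ times, the chain quadruples are disjoint. A chain then contributes at most six, unless it contributes all seven odd quadruples. The chains contributing seven form an independent set of $H'$, which proves the claim.

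In the no case, packings therefore have size at most $\lambda-\zeta N/2$. Conversely, an independent set of size $N$ gives a packing of size $\lambda$: take the odd quadruples of its vertices, the even quadruples of the other vertices, and all padding $\tau$ times.

*Labels.* Give the $U$- and $U'$-nodes of chain $p$ the label $p$. Give each $W$-node of the chains a fresh label, and give the $W'$-node of each chain quadruple the label of its $W$-node. Call $U,U'$ opposite classes, and likewise $W,W'$. In $Q_v$, the node opposite to $v$ gets the label of $v$, and the other two get a common fresh label. Opposite nodes of a quadruple now have equal labels, and its two labels determine the quadruple.

*Geometry.* We may assume that $c$ is an integer. Put $\ell=1/c$. For each label $i$, choose a distinct rational point $z_i$ on the unit circle within $\ell^2/10$ of $(0,1)$, using $O(\log N)$ bits. Place the nodes of label $i$ in $U,U',W,W'$, respectively, at
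$$z_i,\qquad-z_i,\qquad z_i+(\ell,0),\qquad-z_i+(\ell,0).$$
The communication radius is $1.5\ell$. The interference radius is a rational $r$ of polynomial length with $\max_{i\ne j}|z_i+z_j|<r<2$. In particular, $r>1.8$. We have the following facts.

- The *upper* nodes $U\cup W$ are within $1.2\ell$ of each other, and so are the *lower* nodes $U'\cup W'$. The two groups are at least $1.8$ apart. Hence every link is upper or lower, and a channel carries at most one link of each kind.
- All distances between $U$ and $W'$, and between $W$ and $U'$, are at least $\sqrt{4+\ell^2}-\ell^2/5>2$.
- Two nodes in opposite classes are more than $r$ apart exactly when their labels agree.

All comparisons with the two radii are strict, so coincident nodes can be separated by a small perturbation.

For a quadruple $Q=\{u,u',w,w'\}$, let $e_Q=(u,w)$ and $e'_Q=(w',u')$. By the facts above, in either mode, $e_Q$ and $e'_{\tilde Q}$ can share a channel if and only if $Q=\tilde Q$.

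*Requests.* For each $Q$, create one request between the ends of $e_Q$ and one between the ends of $e'_Q$. Their demands are $1/3$ for odd chain quadruples, $2/3$ for even ones, and $\tau$ for padding. The total demand is $2\lambda$.

In the yes case, run the packings of the three independent sets for time $1/3$ each, with one quadruple per channel. This gives total flow $2\lambda$ and concurrency one.

In the no case, let a feasible solution send $F_1$ units on one-hop paths and $F_2$ units on longer paths. Each channel carries at most two links, so $F_1+2F_2\le2\lambda$. One-hop flow uses only the links $e_Q$ and $e'_Q$. In any slot, the channels carrying two such links define a packing, so $F_1\le2\lambda-\zeta N/2$. Adding the two inequalities gives
$$F_1+F_2\le2\lambda\Big(1-\frac{\zeta N}{8\lambda}\Big).$$
The concurrency is then at most $1-\zeta N/(8\lambda)$. Since $\lambda\le(156\tau+19)N$, both problems have a constant gap. ■

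## VIII. CONCLUSION

Lifting turns a single-channel bound $\alpha$ into the MC-MR bound $R(\alpha)\le\alpha+1+\frac1{3\alpha}$, and the additive loss is $O(1/\alpha)$ when every node has at least two radios. This improves both MC-MR bounds of [1] under the same hypotheses. In the plane geometric variants with unrestricted $\lambda$, the best polynomial-time ratio lies strictly between 1 and 2.32 unless P = NP. Its exact value remains open. By the example in Section III, a lifting bound below 2 would need either a stronger relaxation or further use of the geometry.
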